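# Linear Bilevel Programs Have Mixed 0–1 Reformulations Without Large Constants

Claude

*Autonomous unpublished manuscript*

**Abstract.** The classical mixed 0–1 reformulation of a linear bilevel program needs a large constant, the big-M, which depends on the instance. We show that a reformulation with no such constant exists. From the dimensions alone, we build in polynomial time a mixed 0–1 linear program whose variables lie in $[0,1]$ and whose coefficients are $0$, $\pm1$, or signed copies of the data. For all real data, any exact optimal solution of this program yields, in polynomially many arithmetic operations, an optimal solution of the optimistic bilevel program or the conclusion that it is infeasible or unbounded. The optimal value is not preserved, and with bounded variables it cannot be. The result also holds with complementarity-constrained linear programs as the source, and with linear maxmin problems over a cube as the target. We also give a rule for increasing the big-M that stops with a proven answer after $O(N\log N)$ rounds, where $N$ is the number of entries of the complementarity form.

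**Key Words.** Bilevel programming, mixed 0–1 programming, big-M, complementarity constraints, strongly polynomial reductions.

## 1. Introduction

The theory of NP-completeness provides reductions between many optimization problems, but these reductions operate on the binary digits of the data. The reformulations used in mathematical programming are usually of another kind. They copy the coefficients of one problem into the other, and sometimes add a constant that must be sufficiently large.

Audet, Hansen, Jaumard, and Savard (Ref. 1) proposed to compare NP-hard problems through their reformulations and algorithms. They distinguished the reformulations that need a large constant from those that do not, and the picture they obtained is asymmetric. The mixed 0–1 problem (MIP) can be written as a linear bilevel problem (BLP) with no large constant. The reverse reformulation, due to Fortuny-Amat and McCarl (Ref. 2), needs one. So does the penalty reformulation of MIP as a linear maxmin problem (LMM); see Refs. 1 and 3. Does this asymmetry belong to the problems, or only to the known reformulations?

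The constant has since received much attention. Pineda and Morales (Ref. 4) show that tuning it by trial and error can give wrong answers. Kleinert et al. (Ref. 5) show that verifying a proposed value is hard. Buchheim (Ref. 6) computes a valid value in polynomial time for rational data, by clearing denominators, so that his constant depends on the encoding of the data. Henke et al. (Ref. 7) remove coupling constraints from BLP by means of a large penalty parameter. For real data, Adler and von Stengel (Ref. 8, Section 7.2) report that they know no strongly polynomial way to obtain in advance the analogous constant for reducing a linear program to a single game.

The methods that avoid the constant do not produce a single MIP. They branch on complementarity conditions (Refs. 9–10), or solve a minimax integer program by decomposition (Ref. 11). Homogenization gives a MIP with no large constant for finding a feasible complementary solution (Ref. 12), but it turns an objective function into a ratio whose denominator may vanish. Moreover, a union of polyhedra without a common recession cone has in general no mixed 0–1 representation (Ref. 13; see Ref. 14 for bilevel sets).

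Our main result, Theorem 3.1, is that BLP can nevertheless be reformulated as a MIP, and as an LMM, by copying its coefficients into a template of polynomial size that depends only on the dimensions. The result holds for arbitrary real data and needs no boundedness or nondegeneracy assumption. Hence, the five problems linked in Ref. 1 are all equivalent through reformulations without large constants. As in Ref. 1, a reformulation must allow an optimal solution to be recovered efficiently from an exact optimal solution of the new problem. It need not preserve the feasible set or the optimal value.

The idea is to let the reformulated problem choose its own scale. It is rewarded for exhibiting positive quantities formed from determinants of the data, each smaller than the square of the preceding one. Such a chain is always short, whatever the data. At an optimum the chain cannot be extended, and so its last term gives a tolerance at which an approximate feasibility test is exact.

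Section 2 states the problems. Section 3 constructs the reformulations and treats a small example. Section 4 applies the bound on chains to the practice of increasing the constant, and Section 5 discusses the scope of the results.

## 2. Formulations

All data are real numbers. We denote by $\theta\in\mathbb R^N$ the list of the data of an instance.

**2.1. Bilevel Programming Problem.** We consider the optimistic problem

$$
\begin{aligned}
\text{(BLP)}\quad \max_{x,y}\ \ & c^{1T}x+d^{1T}y,\\
\text{s.t.}\ \ & A^1x+B^1y\le b^1,\quad x\ge0,\\
& y\in\arg\max_y\{d^{2T}y:\ A^2x+B^2y\le b^2,\ y\ge0\}.
\end{aligned}
$$

If some components of $x$ must be 0 or 1, the problem is denoted by MIBLP. The case of BLP in which $B^1=0$ and $d^2=-d^1$ is the maxmin problem LMM.

**2.2. Mixed 0–1 and Complementarity Problems.** The mixed 0–1 problem is

$$
\text{(MIP)}\quad \max\{c^Tx+e^Tu:\ Ax+Eu\le b,\ x\ge0,\ u\in\{0,1\}^{n_u}\}.
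$$

We write the generalized linear complementarity problem in the standard form

$$
\text{(GLCP)}\quad \max\{c^Tz:\ Az=b,\ z\ge0,\ z_iz_j=0\ \text{ for }\{i,j\}\in\mathcal C\}.
$$

Here $A$ is an $m\times n$ matrix, and $\mathcal C$ is a set of pairs of indices, regarded as part of the dimensions. A set $S\subseteq\{1,\dots,n\}$ is *admissible* if it contains no pair of $\mathcal C$. The feasible set is the union, over the admissible sets $S$, of the polyhedra

$$
Z_S=\{z\ge0:\ Az=b,\ z_i=0\ \text{ for } i\notin S\}.
$$

**2.3. Rational 0–1 Programming Problem.** We need an intermediate problem whose functions are polynomials in the data and in a vector $u\in\{0,1\}^p$. Set

$$
\rho=1/(2+\theta_1^2+\dots+\theta_N^2).
$$

A *scheme* of length $\ell$ starts from a scalar input $s_0$ and defines each of $s_1,\dots,s_\ell$ by one of the operations

$$
s_l=s_i\pm s_j,\qquad s_l=\theta_hs_i,\qquad s_l=\rho s_i,\qquad s_l=u_hs_i,\qquad\text{where } i,j<l.
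$$

Its output is $s_\ell=fs_0$, where $f$ is a polynomial in $(\theta,\rho,u)$ with integer coefficients. We say that the scheme computes $f$. Schemes are a form of the skew circuits of algebraic complexity (Ref. 15).

The *norm* of a polynomial is the sum of the absolute values of its coefficients. We use four properties of schemes.

**(S1)** If $f$ and $g$ have schemes of lengths $\ell$ and $\ell'$, then $f\pm g$ and $fg$ have schemes of length at most $\ell+\ell'+1$. For the product, the output of one scheme is used as the input of the other.

**(S2)** From schemes for the entries of a square matrix, a scheme for its determinant can be built in polynomial time. Indeed, Mahajan and Vinay (Ref. 16) construct in polynomial time an acyclic digraph, with arcs weighted by 1 or by entries of the matrix, and with distinguished vertices $o,o_+,o_-$. The determinant is the total weight of the paths from $o$ to $o_+$ minus that of the paths from $o$ to $o_-$, the weight of a path being the product of the weights of its arcs. It suffices to propagate $s_0$ from $o$ in topological order.

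**(S3)** For a fixed 0–1 vector $u$, a scheme of length $\ell$ computes a polynomial in $(\theta,\rho)$ of degree at most $\ell$ and norm at most $2^\ell$. This follows by induction.

**(S4)** Since $1/\rho\ge\max\{2,|\theta_h|\}$, we have $|s_l|\le\rho^{-l}|s_0|$ for all $u\in[0,1]^p$. Hence, if a scheme for $f$ of length at most $\ell$ is preceded by $\ell$ multiplications by $\rho$, we obtain a scheme for $\rho^\ell f$ in which no value exceeds $|s_0|$ in absolute value.

The rational 0–1 programming problem is

$$
\begin{aligned}
\text{(RBP)}\quad \max_u\ \ & \alpha(u)/\delta(u),\\
\text{s.t.}\ \ & \delta(u)>0,\\
& g_j(u)\ge0,\quad j=1,\dots,J,\\
& u\in\{0,1\}^p,
\end{aligned}
$$

where $\alpha,\delta,g_j$ are given by schemes. Their dependence on $\theta$ is left implicit, and the schemes are regarded as part of the dimensions. Note that the constraint on $\delta$ is strict.

## 3. Reformulations

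The absence of a large constant must be defined with care, since any given constant can be disguised by a long sequence of equations $x_{i+1}=2x_i$. We therefore require the new problem to be fixed before the data are known, as in the projections of Valiant (Ref. 17).

**Definition 3.1.** A *constant-free reformulation* $P_A\to P_B$ consists of the following two elements.

(i) A *template*, built from the dimensions of $P_A$ in time polynomial in these dimensions. It is an instance of $P_B$ in which every coefficient, including those of the objective functions and right-hand sides, is one of the symbols $0,\pm1,\pm\theta_1,\dots,\pm\theta_N$.

(ii) A *recovery procedure*, which performs a number of arithmetic operations and comparisons polynomial in the dimensions.

For every $\theta\in\mathbb R^N$ for which $P_A$ has an optimal solution, the template must have one, and the procedure must convert any optimal solution of the template into an optimal solution of $P_A$.

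Constant-free reformulations can be composed. The reformulations written with a single arrow in Ref. 1 satisfy this definition.

**3.1. Limits of the Classical Reformulation.** We first show what a constant-free reformulation has to overcome. Consider the instance

$$
\begin{aligned}
\text{(SS)}\quad \max_{u,y,t}\ \ &-\theta^Tu,\\
\text{s.t.}\ \ &u\in\{0,1\}^n,\quad t=0,\\
&(y,t)\in\arg\max_{y,t}\{t:\ \theta^Ty\le0,\ \ 0\le t\le1,\ \ 0\le y\le u,\\
&\hspace{9em} u-(1-t)\mathbf 1\le y\le t\mathbf 1\}.
\end{aligned}
$$

It becomes a BLP through Proposition 3.2 of Ref. 1, which adds to the follower a separate group of variables that plays no role below.

For a 0–1 vector $u$, the constraints of the follower give $y=tu$. The follower thus chooses $t=0$ if and only if $\theta^Tu>0$. Hence, SS asks for the smallest positive subset sum of $\theta$.

The classical reformulation (Ref. 1, Corollary 3.2) imposes the optimality conditions of the follower and bounds every multiplier by a constant $L$. Call $L$ *valid* if this retains an optimal solution of the bilevel problem.

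**Proposition 3.1.** Let $n\ge2$, and let $\Theta$ be the set of $\theta\in[-1,1]^n$ for which SS is feasible.

(i) Let $L(\theta)$ be valid for each $\theta\in\Theta$. If $h$ is a nonzero polynomial such that $hL$ is bounded on $\Theta$, then $\deg h\ge2^n-1$.

(ii) No MIP of fixed dimensions, with variables in $[0,1]$ and coefficients continuous in $\theta$, has the same optimal value as SS throughout $\Theta$.

**Proof.** (i) Let $u^*$ be optimal, and let $\lambda$ be a corresponding multiplier of $\theta^Ty\le0$. The point $(y,t)=(0,0)$ maximizes $t-\lambda\theta^Ty$ over the other constraints of the follower, and $(u^*,1)$ satisfies these constraints. Hence, $L(\theta)\ge1/\theta^Tu^*$.

Suppose that $|hL|\le C$. For every 0–1 vector $u$ and every $\theta\in[-1,1]^n$ with $\theta^Tu>0$, it follows that

$$|h(\theta)|\le C\,\theta^Tu^*\le C\,\theta^Tu.$$

By continuity, $h$ vanishes on a relatively open subset of each hyperplane $\theta^Tu=0$ with $u\ne0$. It is therefore divisible by $2^n-1$ pairwise nonproportional linear forms.

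(ii) By compactness, the optimal value of such a MIP is upper semicontinuous in $\theta$. At $\theta=(1,-1+\eta,0,\dots,0)$, the value of SS is $-\eta$ for $0<\eta<1$ and $-1$ for $\eta=0$. This function is not upper semicontinuous. □

Part (i) shows that $L$ is unbounded even on bounded data. It also excludes any formula for $L$ that is a sum or a maximum of rational functions of polynomial total degree, as one sees by taking for $h$ the product of the denominators. Part (ii) shows that a template with bounded variables must change the objective function.

**3.2. From BLP to RBP via GLCP.** We recall the first step from Ref. 1, Propositions 3.3 and 3.5. Replace the problem of the follower by primal feasibility, dual feasibility, and complementary slackness. Replace each condition $u_i\in\{0,1\}$ by $u_i+\bar u_i=1$ and $u_i\bar u_i=0$, and add slack variables.

This gives constant-free reformulations of BLP, MIBLP, LMM, and MIP as a GLCP. By linear programming duality, the original feasible set is a projection of the new one, with the same objective function. Infeasibility and unboundedness are thus preserved.

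Now consider a GLCP. For $u\in\{0,1\}^n$, set

$$
U=\operatorname{diag}(u),\qquad G=UA^TAU+I-U,\qquad \delta(u)=\det G.
$$

Let $\zeta_i(u)$ be the determinant of $G$ with its $i$th column replaced by $UA^Tb$. By (S1) and (S2), schemes for $\delta$ and the $\zeta_i$ can be built in polynomial time.

**Proposition 3.2.** Reformulation GLCP $\to$ RBP. The map $u\mapsto\zeta(u)/\delta(u)$ sends the feasible set of

$$
\begin{aligned}
\max_u\ \ &c^T\zeta(u)/\delta(u),\\
\text{s.t.}\ \ &\delta(u)>0,\quad \zeta(u)\ge0,\quad A\zeta(u)=\delta(u)b,\\
&\sum_{\{i,j\}\in\mathcal C}u_iu_j\le0,\quad u\in\{0,1\}^n,
\end{aligned}
$$

onto the set of vertices of the polyhedra $Z_S$ with $S$ admissible. This RBP is feasible if and only if GLCP is. If GLCP has an optimal solution, the map sends optimal solutions to optimal solutions.

**Proof.** Let $S$ be the support of $u$. Up to a permutation, $G$ is block diagonal, with blocks $A_S^TA_S$ and $I$. Thus, $\delta>0$ if and only if the columns of $A_S$ are linearly independent. In this case, Cramer's rule shows that $z=\zeta/\delta$ is the unique solution of $Gz=UA^Tb$, and this solution vanishes outside $S$. If $u$ is feasible, then $S$ is admissible and $z$ is a vertex of $Z_S$.

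Conversely, let $z$ be a vertex of one of these polyhedra, and let $u$ be the indicator vector of its support. The support is admissible, its columns are independent, and $Gz=UA^Tb$. Hence, $u$ is feasible and $z=\zeta/\delta$.

The last two assertions follow because every nonempty $Z_S$ has a vertex, and a finite maximum over $Z_S$ is attained at a vertex. □

**Lemma 3.1.** Every RBP has a constant-free reformulation, preserving feasibility and infeasibility, as an RBP that satisfies for all $\theta$

$$0<\alpha(u)<\delta(u),\qquad\text{for all feasible }u,\tag{1}$$

$$|\alpha(u)|+|\delta(u)|+\sum_j|g_j(u)|\le1/2,\qquad\text{for all 0–1 vectors }u.\tag{2}$$

**Proof.** Introduce a 0–1 variable $u_0$, set $\bar\alpha=(2u_0-1)\alpha$, and add the constraints $\delta\ge0$ and $\bar\alpha\ge0$. The latter can always be met by the choice of $u_0$, and it gives $\bar\alpha=|\alpha|$. Take as new numerator and denominator

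$$\alpha'=\delta(\delta+\bar\alpha+\alpha),\qquad\delta'=2\delta(\delta+\bar\alpha).$$

Under the added constraints, $\delta'>0$ if and only if $\delta>0$. With $f=\alpha/\delta$, we then have

$$\frac{\alpha'}{\delta'}=\frac12\Big(1+\frac{f}{1+|f|}\Big),$$

which is a strictly increasing function of $f$ with values in $(0,1)$. This gives (1).

Let $J$ now be the new number of constraints, and let $\ell$ bound the lengths of the new schemes. Multiply all $J+2$ functions by $\rho^{\ell+J+2}$. By (S4), each is then at most $2^{-J-2}$ in absolute value, which gives (2). □

**3.3. Chains of Scales.** The nonzero minors of a real matrix can be arbitrarily small, and there can be exponentially many of them. We show that they occupy few doubly exponential scales. A *chain* of length $k$ is a sequence of positive numbers $q_1,\dots,q_k$ such that

$$q_1\le1/2,\qquad q_{i+1}\le q_i^2,\quad i=1,\dots,k-1.$$

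For positive integers $\nu$ and $D$, let $K(\nu,D)$ be the least positive integer $k$ such that $2^k>(kD+1)^{\nu+2}$. Then

$$K(\nu,D)=O(\nu\log(2\nu D)).$$

**Lemma 3.2.** Let $P_1,Q_1,\dots,P_k,Q_k$ be integer polynomials in $\nu$ variables, of degree at most $D$ and norm at most $2^D$. Suppose that, at some $X\in\mathbb R^\nu$, the numbers $q_i=P_i(X)/Q_i(X)$ are defined and form a chain. Then $k<K(\nu,D)$.

**Proof.** By induction, $q_i\le\frac12\prod_{j<i}q_j$. For $I\subseteq\{1,\dots,k\}$, set $q_I=\prod_{i\in I}q_i$. Let $I\ne I'$, and suppose that the largest index $i$ in their symmetric difference belongs to $I$. Then

$$q_I/q_{I'}\le q_i\Big/\prod_{j<i}q_j\le1/2.$$

Any two of the $2^k$ positive numbers $q_I$ thus differ by a factor of at least 2. Each exceeds the sum of all the smaller ones, and so their $2^{2^k}$ subset sums are distinct.

Consider the polynomials

$$M_I=\prod_{i\in I}P_i\prod_{i\notin I}Q_i.$$

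Their values at $X$ are the numbers $q_I$, multiplied by a common nonzero factor. Hence, the $2^{2^k}$ subset sums of the $M_I$ are distinct polynomials.

These sums have degree at most $kD$, and there are at most $(kD+1)^\nu$ monomials of such degree. Their coefficients are integers of absolute value at most $2^{k+kD}$, so each coefficient has at most $2^{k+kD+2}$ possible values. Counting and taking logarithms, we get

$$2^k\le(kD+1)^\nu(k+kD+2)\le(kD+1)^{\nu+2}.$$

No such chain has length $K(\nu,D)$. The result follows, since an initial segment of a chain is a chain. □

The bound does not depend on $X$. The choice $P_i=X_i$, $Q_i=1$ shows that it is sharp up to the logarithmic factor. The counting argument is essentially the one that Strassen (Ref. 18) uses to show that polynomials with rapidly growing coefficients are hard to compute. A linear counterpart, for geometrically decreasing signed subset sums, is the lemma of Goemans used by Radzik (Ref. 19).

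**3.4. From RBP to an Unconstrained Problem.** Fix an RBP satisfying (1) and (2). For $\omega=(u,e)\in\{0,1\}^p\times\{0,1\}^{J+1}$, set

$$P(\omega)=e_0\,\delta(u)-\sum_{j=1}^Je_j\,g_j(u).$$

Then $|P|\le1/2$, and the values of $P$ include all those of $\delta$ and of the $-g_j$. Call a number $\varepsilon>0$ *safe* if no value of $P$ lies in the open interval $(0,\varepsilon)$. This property depends on $\theta$.

For $\varepsilon\ge0$ and $v\in\{0,1\}^p$, let $\mathcal F(\varepsilon,v)$ be the following list of $J+3$ affine functions of a scalar $\xi$:

$$
\varepsilon\xi,\qquad \varepsilon\xi+\alpha(v)-\delta(v)\xi,\qquad \delta(v),\qquad \varepsilon\xi+g_j(v),\quad j=1,\dots,J.
$$

By (2), each of them is at least $-1/2$ on $[0,1]$. Define

$$H(\varepsilon,v)=\max_{0\le\xi\le1}\ \min_{\varphi\in\mathcal F(\varepsilon,v)}\varphi(\xi).$$

**Lemma 3.3.** Let $\varepsilon$ be safe. If $v$ is feasible for RBP, then $H(\varepsilon,v)=\varepsilon\,\alpha(v)/\delta(v)>0$. Otherwise, $H(\varepsilon,v)\le0$.

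**Proof.** If $v$ is infeasible, then either $\delta(v)\le0$, or $g_j(v)<0$ for some $j$. In the second case, safety gives $g_j(v)\le-\varepsilon$. In both cases, some function of the list is nonpositive on $[0,1]$.

If $v$ is feasible, then $\delta(v)\ge\varepsilon$ by safety, and $g_j(v)\ge0$. The last $J+1$ functions are then at least $\varepsilon\xi$ and can be ignored. The minimum of the first two equals $\varepsilon\xi$ for $\xi\le\alpha(v)/\delta(v)$, and has slope $\varepsilon-\delta(v)\le0$ beyond this point. By (1), this point lies in $(0,1)$. □

It remains to make the problem find a safe $\varepsilon$ by itself. Let $D$ be the length of a scheme for $P$, and set $K=K(N+1,D)$. Introduce the 0–1 vector

$$w=(\omega^1,\dots,\omega^K,\ v^1,\dots,v^K),$$

and write $q_0=1$ and $q_k=P(\omega^k)$. Let $\mathcal B_k$ be the list of the $2k$ quantities

$$q_i,\qquad q_{i-1}^2-q_i,\qquad i=1,\dots,k.$$

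Define

$$
W_k=\max\Big\{0,\ \min_{\beta\in\mathcal B_k}\beta\Big\},\qquad
\Phi(w)=\sum_{k=1}^KW_k\,\big[1+H(q_k^2,v^k)\big].\tag{3}
$$

Every term of $\Phi$ is nonnegative. The $k$th term is positive if and only if $W_k>0$, that is, if and only if $0<q_i<q_{i-1}^2$ for all $i\le k$.

**Proposition 3.3.** Let $w$ maximize $\Phi$ over all 0–1 vectors. Let $k$ be the largest index such that $W_k>0$, with $k=0$ if there is none. If $k\ge1$ and $v^k$ is feasible for RBP, then $v^k$ is optimal. In every other case, RBP is infeasible.

**Proof.** If $W_K$ were positive, then $q_1,\dots,q_K$ would be a chain. By (S3), this would contradict Lemma 3.2, applied at $X=(\theta,\rho)$ with $Q_i=1$. Hence, $k<K$.

We claim that $q_k^2$ is safe. Otherwise, there is an $\omega$ such that $0<P(\omega)<q_k^2$. Replace $\omega^{k+1}$ by $\omega$. The first $k$ terms of (3) do not change. The term of index $k+1$ was zero and becomes positive. The later terms were zero and remain nonnegative. Thus, $\Phi$ increases, which is a contradiction.

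If $k=0$, then 1 is safe. Since $|P|\le1/2$, the function $\delta$ takes no positive value, and RBP is infeasible.

If $k\ge1$, observe that $v^k$ appears only in the $k$th term, whose weight $W_k$ is positive. Therefore, $v^k$ maximizes $H(q_k^2,\cdot)$, and Lemma 3.3 gives the result. □

Safety is a statement about exponentially many values of $P$. No constraint imposes it. It follows from optimality alone.

**3.5. From RBP to MIP and LMM.** We now linearize (3). Each of its terms is the value of a matrix game with three rows. The columns of the $k$th game are the $2k(J+3)$ pairs $j=(\beta,\varphi)$, where $\beta\in\mathcal B_k$ and $\varphi\in\mathcal F(q_k^2,v^k)$. The entries of column $j$ are

$$0,\qquad\Gamma^0_{kj}=\beta\,[1+\varphi(0)],\qquad\Gamma^1_{kj}=\beta\,[1+\varphi(1)],$$

and the row player maximizes.

**Lemma 3.4.** For every 0–1 vector $w$, the value of the $k$th game is the $k$th term of (3).

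**Proof.** Write a mixed strategy of the row player as $(1-\sigma,\ \sigma(1-\xi),\ \sigma\xi)$, with $\sigma,\xi\in[0,1]$. Since $\varphi$ is affine, the payoff against column $(\beta,\varphi)$ is $\sigma\beta[1+\varphi(\xi)]$. The bracket is positive.

If some $\beta$ is nonpositive, no strategy guarantees a positive payoff, while $\sigma=0$ guarantees zero. Otherwise, the least payoff is $\sigma W_k[1+\min_\varphi\varphi(\xi)]$, and its maximum is $W_k[1+H(q_k^2,v^k)]$. □

By (S1), all the $\Gamma^r_{kj}$ have schemes in the variables $w$, built in polynomial time. Let $\ell$ bound their lengths, and set $\kappa=\rho^\ell>0$.

**Lemma 3.5.** For each entry $\Gamma=\Gamma^r_{kj}$, one can build in polynomial time a linear system in $w$, an input variable $\sigma$, and auxiliary variables restricted to $[-1,1]$, with coefficients in $\{0,\pm1,\pm\theta_h\}$. One auxiliary variable, denoted by $\langle\Gamma,\sigma\rangle$, is the output. For every $\theta$ and every $\sigma\in[0,1]$, the following properties hold.

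(i) For every $w$ in the unit cube, the system has a solution with $|\langle\Gamma,\sigma\rangle|\le\sigma$.

(ii) For every 0–1 vector $w$, all solutions satisfy $\langle\Gamma,\sigma\rangle=\kappa\,\Gamma\sigma$.

**Proof.** Take the scheme for $\kappa\Gamma$ given by (S4), with $s_0=\sigma$, and introduce one variable for each $s_l$. The operations $s_l=s_i\pm s_j$ and $s_l=\theta_hs_i$ are linear equations. The operation $s_l=\rho s_i$ is expressed, with new variables $y_h$, by

$$y_h=\theta_hs_l,\quad h=1,\dots,N,\qquad s_l+s_l+\sum_h\theta_hy_h=s_i.$$

Here $|y_h|\le|s_i|$, because $\rho|\theta_h|\le1$. For the operation $s_l=w_hs_i$, we use the standard linearization (Ref. 20)

$$-w_h\le s_l\le w_h,\qquad w_h-1\le s_i-s_l\le1-w_h.$$

When a variable occurs twice in a constraint, one occurrence is replaced by a new variable constrained to equal it.

For $w$ in the unit cube, the true values of the scheme are at most $\sigma$ in absolute value and satisfy all these constraints. This gives (i). For a 0–1 vector $w$, the constraints force the true values one after the other. This gives (ii). □

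Each auxiliary variable is finally written as the difference of two variables in $[0,1]$. In the next two propositions, every occurrence of $\langle\Gamma,\sigma\rangle$ is accompanied by its own copy of the system of Lemma 3.5.

**Proposition 3.4.** Reformulation RBP $\to$ MIP. For every $\theta$, the problem

$$
\begin{aligned}
\max\ \ &\sum_{k=1}^Kt_k,\\
\text{s.t.}\ \ &t_k\le\langle\Gamma^0_{kj},\pi^0_k\rangle+\langle\Gamma^1_{kj},\pi^1_k\rangle,&&\text{for all }k,j,\\
&\pi_k^0+\pi_k^1\le1,\quad \pi_k^0,\pi_k^1,t_k\in[0,1],&&\text{for all }k,\\
&w\ \text{a 0–1 vector},
\end{aligned}
$$

has optimal value $\kappa\max\Phi$. In each of its optimal solutions, $w$ maximizes $\Phi$.

**Proof.** Fix $w$. By Lemma 3.5, the problem separates into the linear programs of the row players of the $K$ games, with payoffs multiplied by $\kappa$. The bounds on $t_k$ do not affect the optimum, since the games have nonnegative values and $|\kappa\Gamma^r_{kj}|\le1$. By Lemma 3.4, the optimum for this $w$ is $\kappa\Phi(w)$. □

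**Proposition 3.5.** Reformulation RBP $\to$ LMM. Let the leader choose $w$ in the unit cube so as to maximize

$$
\begin{aligned}
\psi(w)=\min\ \ &\sum_{k=1}^Kt_k,\\
\text{s.t.}\ \ &t_k\ge\sum_j\langle\Gamma^r_{kj},\mu_{kj}\rangle,&&\text{for all }k\text{ and }r=0,1,\\
&\sum_j\mu_{kj}=1,\quad\mu_{kj},t_k\in[0,1],&&\text{for all }k,
\end{aligned}
$$

where the follower controls all the variables other than $w$. For every $\theta$, this LMM has optimal value $\kappa\max\Phi$. If $w^*$ is optimal, then its componentwise integer part $\lfloor w^*\rfloor$ maximizes $\Phi$.

**Proof.** By Lemma 3.5(i), the problem of the follower is feasible for every $w$ in the cube, with $t_k=1$. Its constraints are jointly linear in $w$ and the other variables. Hence, $\psi$ is finite and convex on the cube, and its maximum is attained at a vertex.

At a vertex, the follower solves the linear programs of the column players. The minimax theorem and Lemmas 3.4 and 3.5 give $\psi(w)=\kappa\Phi(w)$.

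Finally, $w^*$ is a convex combination, with positive weights, of all the vertices of the smallest face containing it. By convexity, all these vertices are optimal, and $\lfloor w^*\rfloor$ is one of them. □

We can now state the main result.

**Theorem 3.1.** Each of the problems BLP, MIBLP, LMM, MIP, GLCP, and RBP has a constant-free reformulation as a MIP and another as an LMM, with the following properties.

(i) All the variables of the template lie in $[0,1]$. In the LMM template, the first-level feasible set is a unit cube.

(ii) For all real data, the template has an optimal solution, and its optimal value is continuous in the data.

(iii) From any optimal solution of the template, the recovery procedure determines whether the original instance is infeasible, unbounded, or solvable. In the last case, it returns an optimal solution.

(iv) For a GLCP with $m$ equations, $n$ variables, and $N=mn+m+n$ entries, the MIP template has $O((m+n)N\log N)$ 0–1 variables.

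For rational data, the reductions are strongly polynomial.

**Proof.** For RBP, apply Lemma 3.1 and then Proposition 3.4 or 3.5. The integer $K$ and all the schemes depend only on the dimensions and are found in polynomial time. The recovery procedure rounds $w$ down, evaluates the $q_k$, and applies Proposition 3.3. Property (i) holds by construction. Property (ii) holds because $\kappa\Phi(w)$ is continuous in $\theta$ for each of the finitely many $w$. An RBP is never unbounded, so (iii) follows.

For GLCP, first apply Proposition 3.2. This decides feasibility, and gives an optimal solution $\zeta/\delta$ whenever one exists. It remains to recognize unboundedness. The instance is unbounded if and only if, for some admissible $S$, the polyhedron $Z_S$ is nonempty and has a recession direction $r$ with $c^Tr=1$. This is equivalent to the feasibility of

$$
\begin{aligned}
&Az=b,\quad Ar=0,\quad c^Tr=1,\quad z,r\ge0,\\
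&z_iz_j=z_ir_j=r_iz_j=r_ir_j=0,\qquad\{i,j\}\in\mathcal C.
\end{aligned}
$$

This system is a second GLCP, with zero objective function. Write the two templates on disjoint sets of variables and add their objective functions. An optimal solution of the result is optimal for both, which proves (iii). The four remaining problems reduce to GLCP as in Section 3.2.

For (iv), both instances of GLCP lead to $p+J=O(m+n)$ and to a length $D$ polynomial in $N$. Thus, $K=O(N\log N)$, and $w$ has $K(2p+J+1)$ components.

Finally, the recovery procedure only computes $\rho$, evaluates schemes of polynomial length, makes comparisons, and divides $\zeta$ by $\delta$. By (S3), all the numbers involved have polynomial encoding length when $\theta$ is rational. □

**Corollary 3.1.** Each of the five problems MIP, BLP, MIBLP, LMM, and GLCP has a constant-free reformulation as each of the others.

**Proof.** Theorem 3.1 reformulates each of them as a MIP and as an LMM. In turn, LMM is a case of BLP and of MIBLP, and it reduces to GLCP as in Section 3.2. □

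**3.6. Example.** Consider SS with

$$\theta=(1/10,\ -1/10,\ -1/10+\eta),\qquad0\le\eta<1/200.$$

We write it directly as an RBP, with $\delta(u)=\theta^Tu$, $\alpha=\delta(1-\delta)$, and $J=0$. Conditions (1) and (2) already hold for these data.

Let $\eta>0$. The feasible solutions are $(1,0,0)$, with $\delta=1/10$, and $(1,0,1)$, with $\delta=\eta$. The second is optimal, and the classical reformulation finds it only if $L\ge1/\eta$.

In (3), the choice $q_1=\eta$ gives $\Phi<2\eta$, whereas $q_1=1/10$ allows $\Phi>1/10$. Every maximizer therefore has $q_1=1/10$, and then $q_2=\eta$. The terms are as follows.

| $k$ | $q_k$ | $W_k$ | $q_k^2$ safe | $v^k$ | $H(q_k^2,v^k)$ |
|---|---|---|---|---|---|
| 1 | $1/10$ | $1/10$ | no | $(1,0,0)$ | $9/1000$ |
| 2 | $\eta$ | $\eta$ | yes | $(1,0,1)$ | $\eta^2(1-\eta)$ |

All later weights are zero. The first term selects the wrong solution, just as too small a value of $L$ would. The recovery procedure reads the second term and returns $(1,0,1)$.

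If $\eta=0$, the second term vanishes and $1/100$ becomes safe. The procedure returns $(1,0,0)$, which is now the only feasible solution.

## 4. Increasing the Large Constant

In practice, the classical reformulation is often solved for increasing values of $L$. By Proposition 3.1, no sequence of values fixed in advance reaches a valid one within a number of rounds bounded in terms of the dimensions. Lemma 3.2 gives an adaptive rule that does, using only programs of the usual size.

Consider a GLCP, and let $\mathcal U$ be the set of $u\in\{0,1\}^n$ such that $u_i+u_j\le1$ for all $\{i,j\}\in\mathcal C$. We use the classical program

$$\text{MIP}(L)\qquad\max\{c^Tz:\ Az=b,\ 0\le z\le Lu,\ u\in\mathcal U\}$$

and a homogeneous test in the manner of Pardalos and Rosen (Ref. 12),

$$
\begin{aligned}
\text{HT}(\gamma)\qquad\max\ \ &t,\\
\text{s.t.}\ \ &Az=\tau b,\quad0\le z\le u,\quad u\in\mathcal U,\\
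&0\le t\le\tau\le1,\quad t\le c^Tz-\gamma\tau.
\end{aligned}
$$

The last constraint is omitted when $\gamma=-\infty$.

**Algorithm AL(GLCP).**

Step a. Initialization. Set $L=2$.

Step b. Bounded Resolution. Solve MIP$(L)$. Let $\gamma$ be its optimal value, with $\gamma=-\infty$ if it is infeasible.

Step c. Optimality Test. Solve HT$(\gamma)$. If its value is zero, stop: the solution of Step b is optimal if $\gamma$ is finite, and GLCP is infeasible otherwise.

Step d. Update. Let $S$ be the support of the vector $u$ found in Step c, and maximize $c^Tz$ over $Z_S$. If this linear program is unbounded, stop: so is GLCP. Otherwise, let $\hat z$ be an optimal vertex, set $L=\|\hat z\|_\infty^2$, and return to Step b.

**Theorem 4.1.** For all real data, AL(GLCP) with exactly solved subproblems stops with a correct answer after at most $K(m(n+1),m^2)=O(N\log N)$ executions of Step b, where $N=mn+m+n$.

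**Proof.** The zero vector is feasible for HT$(\gamma)$. A solution with $t>0$ gives a point $z/\tau\in Z_S$ of value greater than $\gamma$. Conversely, a feasible point $\bar z$ of GLCP of value greater than $\gamma$ gives a solution with $t>0$, on taking $\tau=1/(1+\|\bar z\|_\infty)$ and $z=\tau\bar z$. The stopping rules are therefore correct.

Let $\hat z^i$ be the vertex used in the $i$th update. Its value exceeds $\gamma$, so it is not feasible for the current MIP$(L)$. Hence, $\|\hat z^i\|_\infty>L$, and the numbers $q_i=1/\|\hat z^i\|_\infty$ form a chain.

By Cramer's rule, each $q_i$ is, up to sign, a quotient of two minors of $[A\ b]$. These minors are integer polynomials in $m(n+1)$ variables, of degree at most $m$ and norm at most $m!\le2^{m^2}$. By Lemma 3.2, there are fewer than $K(m(n+1),m^2)$ updates. □

## 5. Discussion

Corollary 3.1 shows that the need for a large constant does not separate any two of the problems MIP, BLP, MIBLP, LMM, and GLCP. In particular, GLCP can be reformulated as an LMM, although Ref. 1 gives an instance for which the natural penalty reformulation fails for every finite constant. There is no conflict with the representability theorems of Refs. 13–14, since our templates do not represent the original feasible set.

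The theorem also reaches beyond bilevel programming. Indicator constraints, special ordered sets of type 1, and cardinality constraints can all be written in GLCP form without bounds on the variables. Linear programs with such constraints therefore have constant-free mixed 0–1 reformulations.

The result is structural, and we make no computational claim for the templates. They are large, and they must be solved exactly, because the last positive weight $W_k$ can be arbitrarily small. The sensitivity of BLP to its data thus remains, and is concentrated in the step that reads off the last positive term. Nor do we obtain an embedding of branch-and-bound algorithms in the sense of Ref. 1.

Two questions remain open. First, how few 0–1 variables can a constant-free reformulation have? Ours uses $O(N\log N)$ copies of the complementarity pattern. Second, Proposition 3.1(ii) assumes bounded variables. We do not know whether a template of polynomial size with unbounded continuous variables can preserve the optimal value.
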